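# Singularity-Free Omnidirectional Hovering with Six Unidirectional Rotors and No Springs: Three Swivels Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many joints a multirotor with unidirectional rotors needs in order to hover at every attitude with only six inputs. The vehicle must follow every path of attitudes quasi-statically while remaining able to balance any small static load. A rigid frame needs seven rotors for this. It is shown that a six-input vehicle with ideal, springless joints needs at least three joints, whether they are passive or servo-driven. The bound is attained by a servo-free hexarotor whose three wings swivel freely, with their thrust canted towards the hinge axes. Its hover state is a smooth function of attitude, no rotor stops, and each hinge travels less than half a turn. For cant angles up to 10 deg, its worst-case total thrust is lower than that of every rigid omnidirectional vehicle with seven rotors. For axisymmetric wings and a cant matched to the rotor drag, a smooth controller brings the multibody model to any given pose with positive thrusts, from almost every state sufficiently near hover at any position and attitude. If every wrench direction must be produced without singularity, seven inputs remain necessary for all springless open chains whose joints are not loaded by gravity.

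## 1. Introduction

Omnidirectional multirotors hold position and attitude independently, which makes them useful for inspection and for physical interaction. Six inputs are the least one can hope to use. The difficulty is that an ordinary rotor pushes in only one direction, while gravity, seen from the body, takes every direction. Existing designs overcome this with reversible rotors, additional rotors or joints.

Among rigid vehicles, Crowther et al. [2] studied six rotors arranged in three nonplanar pairs, and Brescianini and D'Andrea [3] built a vehicle with eight reversible rotors. Tognon and Franchi [4] proved that a rigid frame needs at least seven unidirectional rotors, and Hamandi et al. [5] built a prototype with seven. Bodie et al. [6] and Allenspach et al. [7] used twelve rotors on six servo-driven arms. They report singular attitudes, where a tilt angle becomes undefined, as well as cable wind-up. It was observed in [8] that six inputs can produce the hover force in every direction once the propellers tilt.

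Passive joints have also been used. Yu et al. [9] mounted four quadrotors on gimbals, and the hexacopter of [10] is fully actuated over a limited range through two universal joints. Ali et al. [11, 12] proposed omnidirectional vehicles with a minimum number of inputs, with the aim of eliminating internal forces. Their spatial design, the PenduMAV, has six inputs and eight hinge axes, two of which are driven. To our knowledge, the number of joints that six inputs require has not been determined.

The present work starts from the swiveling biplane-quadrotor of Raj et al. [1]. There, wings carrying two rotors each turn on a bearing of zero stiffness and are steered by differential thrust. We show that three such wings, suitably placed, make an omnidirectional vehicle, and that no springless six-input vehicle can do so with fewer joints.

### 1.1. Design Motivation

A balanced wing whose thrust is perpendicular to its hinge, as in [1], can hold any force in a plane. With three such wings, the total wrench is a linear function of six force components. If this function is invertible, the hover force of each wing is a linear map of the vertical direction, from $\mathbb R^3$ to $\mathbb R^2$. Such a map has a kernel. Wherever the hinges are placed, there is therefore an attitude at which a wing stops and its angle is undefined.

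If the thrust is canted towards the hinge axis, the plane of forces becomes a cone. A wing then produces an axial force of fixed sign whenever it runs. In the cyclic arrangement of Sec. 2.2, the moment of this force can be cancelled only by the next wing. Each running wing thus keeps the next one running, and none can stop. Biasing the allocation away from singularities is familiar for overactuated vehicles [6]. Here there is no redundant input, and the geometry supplies the bias.

### 1.2. Contribution

The results concern rigid links, ideal springless joints and unidirectional rotors. *Omnidirectional* always has the singularity-free, quasi-static meaning of Definition 2.

1. An omnidirectional vehicle with six inputs has at least three joints, regardless of its geometry and mass distribution and of which joints have servos (Theorem 1).
2. Three passive hinges suffice (Theorem 2). For small cant, the resulting hexarotor needs less thrust in the worst case than any rigid omnidirectional vehicle with seven rotors (Proposition 1).
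3. For arbitrary wrench directions, the bound of seven in [4] extends to all open chains whose joints are not loaded by gravity (Theorem 3).
4. With axisymmetric wings and a matched cant, the hexarotor can be steered to any pose with positive thrusts, from almost every state sufficiently near hover (Theorem 4).

Sec. 2 sets up the models, Sec. 3 proves the results on hovering, and Sec. 4 gives the controller. A numerical example follows in Sec. 5.

## 2. Vehicle Model

### 2.1. Articulated vehicles and regular trims

A *vehicle* consists of a main body and rigid links, with total weight $W>0$. The poses of the links relative to the main body are smooth functions of $k$ independent joint coordinates $s$, which range over an open subset of $\mathbb R^k$. Angles are unwrapped, and $k$ is called the number of joints. This covers every open chain of $k$ hinges or sliders, as well as mechanisms in which one coordinate tilts several rotors. The joints have no springs, dry friction or end stops.

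There are $N$ inputs $u\in\mathbb R^N$. Each is either the effort of a servo on one joint coordinate or the thrust $f_j$ of a rotor mounted on one of the bodies. A rotor with unit axis $a_j$ applies the force $f_ja_j$ and a drag torque proportional to $f_ja_j$. An input is *admissible* if all $f_j\ge0$. Motor lag, rotor spin momentum, aerodynamic interference and collisions between parts are not modeled.

Let $n\in S^2$ be the upward vertical expressed in the main body frame. At rest, the generalized force consists of the total wrench and the $k$ joint forces. It has the form

$$
\mathcal F(n,s,u)=B(s)u-G(s)n\in\mathbb R^{6+k},\tag{1}
$$

because the weight of every link is linear in $n$. A *trim* is a zero of $\mathcal F$ with admissible $u$.

**Definition 1.** A trim $(n_0,s_0,u_0)$ is *regular* if the equation $\mathcal F(n,s,u)=\lambda$ has an admissible solution $(s,u)$ that depends continuously on $(n,\lambda)$ near $(n_0,0)$ and equals $(s_0,u_0)$ at that point.

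At a regular trim, a small adjustment absorbs any small change of attitude and any small static load. By the implicit function theorem, a trim with positive thrusts is regular if $\partial\mathcal F/\partial(s,u)$ is onto. The lower bounds below do not assume this rank condition.

**Definition 2.** A vehicle is *omnidirectional* if it has a nonempty set $E$ of regular trims with the following property. For every $(n_0,s_0,u_0)\in E$, every path in $S^2$ starting at $n_0$ lifts to a continuous path in $E$ starting at that trim.

The shape is allowed to depend on the history of the attitude. The rigid seven-rotor designs of [4, 5] satisfy Definition 2, since their matrix $B$ has rank six and a strictly positive kernel vector.

### 2.2. Kinematics of the three-swivel hexarotor

Let $(e_1,e_2,e_3)$ be a right-handed orthonormal body frame at the center of mass of the whole vehicle. Indices are taken modulo 3. Wing $i$ has its center of mass at the hub $p_i$ and turns freely, through an angle $\delta_i$, about the line through $p_i$ with direction $b_i$, where

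$$
p_i=\ell e_i,\qquad b_i=e_{i+1}.
$$

Its two rotors share the thrust direction

$$
a_i=\cos\beta\; r_i+\sin\beta\; b_i,\qquad r_i=\sin\delta_i\,e_i+\cos\delta_i\,e_{i-1},\tag{2}
$$

where $\beta\in(0,\pi/2)$ is the fixed cant angle. The rotors are located at $p_i\pm d\,(r_i\times b_i)$. They have thrusts $f_i^\pm$ and counter-rotate, with drag torques $\pm\kappa f_i^\pm a_i$. Here $\ell,d>0$ and $\kappa\ge0$.

### 2.3. Dynamics

Put $T_i=f_i^++f_i^-$ and $\Delta_i=f_i^+-f_i^-$. The rotors of wing $i$ produce the force $T_ia_i$ at the hub, together with the couple

$$
\Delta_i\big[(d\cos\beta+\kappa\sin\beta)\,b_i+(\kappa\cos\beta-d\sin\beta)\,r_i\big].\tag{3}
$$

With $q=(T,\delta)\in\mathbb R^6$, the wrench of the three hub forces is

$$
(F,M)=\Phi(q)\triangleq\Big(\sum_iT_ia_i,\ \sum_ip_i\times T_ia_i\Big).\tag{4}
$$

These relations suffice for Sec. 3. For the controller, two further design conditions are imposed.

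- **(A1)** The inertia tensor of each wing is symmetric about its hinge axis, with axial moment $J_w>0$.
- **(A2)** The cant satisfies $\tan\beta=\kappa/d$.

Condition (A1) is the design rule suggested in Remark 1 of [1]. Under (A2), the couple (3) is a pure hinge torque $\tau_ib_i$, with $\tau_i=\sqrt{d^2+\kappa^2}\,\Delta_i$.

Let $x$, $R$ and $\omega$ be the position, attitude and body angular velocity, and let $m$ be the total mass. The inertial upward direction is $e_U$, so $n=R^Te_U$. Wing $i$ has axial angular momentum $h_i=J_w(\dot\delta_i+b_i\cdot\omega)$, and (A1) gives $\dot h_i=\tau_i$.

Since the $b_i$ are orthonormal, the total angular momentum is $J\omega+h$. Here $h=\sum h_ib_i$, and $J$ is the locked inertia minus $J_wI$, which is constant and positive definite. The torques $\tau_ib_i$ appear on both sides of the total momentum balance and cancel. This leaves

$$
\begin{gathered}
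m\ddot x=RF-We_U,\qquad \dot R=R\hat\omega,\\
J\dot\omega+\omega\times(J\omega+h)=M,\qquad \ddot\delta_i=\tau_i/J_w-b_i\cdot\dot\omega,
\end{gathered}\tag{5}
$$

where $\hat\omega y=\omega\times y$.

## 3. Omnidirectional Hovering

### 3.1. Necessity of three joints

Three classical facts are used.

- *Invariance of domain* [13]. A continuous injection between manifolds cannot lower the dimension, and it is open if the dimensions are equal.
- *Path lifting* [14, Theorem 4.19]. A local homeomorphism from a Hausdorff space to a manifold is a covering map if it has the path lifting property.
- *The Borsuk–Ulam theorem* [13]. A continuous map $S^2\to\mathbb R^2$ takes equal values at some pair of antipodal points.

**Lemma 1.** *A regular trim can exist only if $N\ge6$. If $N=6$, then at a regular trim all thrusts are positive, $B(s)$ is injective, and the nearby trims form a continuous graph over $n$. If the vehicle is also omnidirectional, there is a continuous family of regular trims $(n,s(n),u(n))$ defined on all of $S^2$.*

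*Proof.* Restrict the solution in Definition 1 to the product of an open disc $D$ around $n_0$ and an open ball around $\lambda=0$. The map $(n,\lambda)\mapsto(n,s,u)$ is continuous, and it is injective because $\lambda=\mathcal F(n,s,u)$. Its domain has dimension $8+k$ and its target has dimension $2+k+N$. Hence $N\ge6$.

Let $N=6$. The image $U$ is then open. All of its inputs are admissible, so their thrusts are positive. On $U$, the pair $(s,u)$ is determined by $(n,\mathcal F)$. If $B(s_0)z=0$, then for small $\epsilon$ the point $(n_0,s_0,u_0+\epsilon z)$ lies in $U$ and has $\mathcal F=0$, so $z=0$. Likewise, the trims in $U$ are exactly the graph over $D$ obtained by setting $\lambda=0$.

Now let the given trim belong to $E$. A path in $D$ from $n_0$ has a lift in $E$ and a lift in this graph, both starting at the given trim. The set of times at which they agree is closed, and it is open because $U$ is open. The two lifts therefore coincide, so the graph lies in $E$. Thus $E\to S^2$ is a local homeomorphism with path lifting, and hence a covering. Since $S^2$ is simply connected, the covering has a continuous section. ∎

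**Theorem 1.** *An omnidirectional vehicle of the springless class of Sec. 2.1 with six inputs has at least three joints.*

*Proof.* Suppose $k\le2$, and take the family of Lemma 1. By the Borsuk–Ulam theorem, there is an $n$ with $s(n)=s(-n)=s_*$. Adding the two trim equations cancels gravity in (1) and gives

$$
B(s_*)\big(u(n)+u(-n)\big)=0.
$$

Since $B(s_*)$ is injective, $u(-n)=-u(n)$. The vehicle has at least one rotor, because it carries its weight. By Lemma 1, the thrust of this rotor is positive at both $n$ and $-n$, which is a contradiction. ∎

The same proof applies if all rotors but one are reversible.

**Remark 1.** Springs have to be excluded. Take a rotor with drag coefficient $\kappa\ge0$ whose axis passes through $(1,0,0)$ in the direction $(1,0,1)$. Apply the six rotations generated by a third of a turn about the $z$-axis and a half turn about the $x$-axis. The six unit wrenches sum to zero and span the hyperplane $M_z=\kappa F_z$.

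Mount the first rotor on a hinge parallel to the $z$-axis through $(1,1,0)$, with a spring preloaded to hold it in place at unit thrust. Turning the hinge moves its wrench transversally to the hyperplane, and its thrust has a nonzero moment about the hinge. Without gravity, the equilibrium with unit thrusts therefore has an invertible Jacobian, and it persists smoothly under weak gravity in any direction. Scaling up the spring and the thrusts accommodates any weight. One elastic hinge thus suffices, although this construction relies on thrusts that are large compared with $W$.

### 3.2. Sufficiency of three swivels

Write $c=\tan\beta$. The following lemma inverts the map (4).

**Lemma 2.** *Let $0<c<1/\sqrt5$. Every wrench is produced by exactly one triple of hub forces $T_ia_i$ with $T_i\ge0$. The set $\mathcal O$ of wrenches for which all $T_i>0$ is open, and $\Phi$ is a diffeomorphism from $(0,\infty)^3\times(S^1)^3$ onto $\mathcal O$. Every pure force $(F,0)$ with $F\neq0$ belongs to $\mathcal O$.*

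*Proof.* Write $T_ia_i=X_ie_i+Y_ie_{i+1}+Z_ie_{i-1}$. By (2),

$$
(X_i,Z_i)=T_i\cos\beta\,(\sin\delta_i,\cos\delta_i),\qquad Y_i=T_i\sin\beta.\tag{6}
$$

The attainable hub forces are exactly those with $Y_i=c\sqrt{X_i^2+Z_i^2}$. The components of (4) are

$$
F\cdot e_i=X_i+Y_{i-1}+Z_{i+1},\qquad M\cdot e_{i+1}=\ell\,(Y_{i-1}-Z_i).
$$

With $\mu_i=M\cdot e_{i+1}/\ell$ and $\varphi_i=F\cdot e_i+\mu_{i+1}$, these equations are equivalent to

$$
Z_i=Y_{i-1}-\mu_i,\qquad X_i=\varphi_i-Y_i-Y_{i-1}.\tag{7}
$$

It remains to solve the fixed point equation

$$
Y_i=c\sqrt{(\varphi_i-Y_i-Y_{i-1})^2+(Y_{i-1}-\mu_i)^2},\qquad i=1,2,3.\tag{8}
$$

For every $y\in\mathbb R^3$,

$$
\sum_i\big[(y_i+y_{i-1})^2+y_{i-1}^2\big]\le5\|y\|^2.\tag{9}
$$

By the triangle inequality, the right side of (8) is therefore a contraction of $\mathbb R^3$ with constant $\sqrt5\,c<1$. It has a unique fixed point, which is nonnegative and continuous in $(F,M)$. In particular, $\mathcal O$ is open.

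Where all $Y_i>0$, the right side of (8) is smooth and its derivative in $Y$ has norm less than one. The implicit function theorem makes $Y$ smooth on $\mathcal O$. Equations (7) and (6) then give a smooth inverse of $\Phi$.

Finally, let $M=0$. Then (8) gives

$$
Y_i\ge c\,Y_{i-1},\qquad i=1,2,3.\tag{10}
$$

If one $Y_i$ vanishes, all three vanish, and (8) forces $F=0$. ∎

**Theorem 2.** *Let $0<\tan\beta<1/\sqrt5$. The three-swivel hexarotor of Sec. 2.2 is omnidirectional. For every $n\in S^2$ it has exactly one trim, up to full turns of the hinges. This trim is smooth in $n$ and satisfies*

$$
|\delta_i|<\frac\pi2,\qquad f_i^\pm\ge\frac{W\tan^2\beta}{7},\qquad \sum_i(f_i^++f_i^-)\le\frac{\sqrt3\,W}{\cos\beta-\sqrt5\sin\beta}.\tag{11}
$$

*The vehicle remains omnidirectional under all sufficiently small changes of its geometry and mass distribution. Conditions (A1) and (A2) are not required.*

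*Proof.* We first establish regularity and then derive the bounds.

The weight of a wing and its hub force act on the hinge axis. By (3), the joint components of $\mathcal F$ are therefore $(d\cos\beta+\kappa\sin\beta)\Delta_i$. Hence the trims are given by $\Delta=0$ and $\Phi(q)=(Wn,0)$. Lemma 2 gives existence, uniqueness, smoothness and $f_i^\pm=T_i/2>0$. By (7), $Z_i=Y_{i-1}>0$, so we may take $|\delta_i|<\pi/2$.

In the variables $(q,\Delta)$, the Jacobian of $\mathcal F$ at a trim is block triangular. Its diagonal blocks are $D\Phi$ and $(d\cos\beta+\kappa\sin\beta)I$, and both are invertible. Every trim is thus regular, and the graph of the trim over $S^2$ serves as $E$. Since $S^2$ is compact, the implicit function theorem continues this graph to all nearby parameter values, with positive thrusts and an invertible Jacobian.

For the lower bound, let $Y_*=\max_iY_i$. Some component of $Wn$ has modulus at least $W/\sqrt3$. Since $|X_i|\le Y_*/c$, equation (7) gives $W/\sqrt3\le(1/c+2)Y_*$. By (10), every $Y_i\ge c^2Y_*$. Hence

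$$
f_i^\pm=\frac{Y_i}{2\sin\beta}\ge\frac{cY_*}{2}\ge\frac{c^2W}{2\sqrt3\,(1+2c)}\ge\frac{c^2W}{7}.
$$

For the upper bound, (8) and (9) give $\|Y\|\le c\,(W+\sqrt5\|Y\|)$. Thus $\|T\|\le W/(\cos\beta-\sqrt5\sin\beta)$, and $\sum T_i\le\sqrt3\|T\|$ completes the proof. ∎

Lemma 1, Theorems 1 and 2, and the seven-rotor designs of [4, 5] together settle the count.

**Corollary 1.** *In the springless class of Sec. 2.1, an omnidirectional vehicle with at most $N$ inputs and at most $k$ joints exists if and only if $N\ge7$, or $N=6$ and $k\ge3$.*

**Remark 2.** Each wing may be replaced by a drag-free thruster at the hub, tilted about $b_i$ by a servo. The map $\Phi$ is unchanged. This gives an omnidirectional vehicle with three thrusters and three servos, each of which travels less than half a turn.

### 3.3. Comparison with rigid vehicles

The next bound is a variant of the classical inequality between the inradius and the circumradius of a simplex.

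**Proposition 1.** *Every rigid omnidirectional vehicle with seven unidirectional rotors has an attitude at which all trims have total thrust at least $3W$.*

*Proof.* By regularity, the $6\times7$ matrix $B$ has rank six. The sum of two trims at opposite values of $n$ is a nonzero, nonnegative kernel vector. Normalize it to $z$ with $\sum z_j=1$.

For each $n$, the equation $Bf=Gn$ has a unique solution with $\sum f_j=0$. This solution is linear in $n$, say $f_j=g_j\cdot n$. Its force balance reads $\sum a_jg_j^T=WI$, and taking the trace gives

$$
3W=\sum_ja_j\cdot g_j\le\sum_j\|g_j\|.\tag{12}
$$

A trim with total thrust $\Lambda$ has $f_j=g_j\cdot n+\Lambda z_j\ge0$. Suppose every attitude had a trim with $\Lambda<3W$. For each $g_j\ne0$, the choice $n=-g_j/\|g_j\|$ would give $\|g_j\|<3Wz_j$. Summing over $j$ contradicts (12). ∎

For $\beta\le10$ deg, the upper bound in (11) is less than $2.91W$. The hexarotor then has one rotor fewer than these vehicles and a strictly smaller worst-case total thrust. As $\beta\to0$, the bound tends to $\sqrt3\,W$, which is the value for three orthogonal pairs of reversible rotors.

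### 3.4. Arbitrary wrenches

The set $\mathcal O$ contains a neighborhood of all hover wrenches, but it does not contain every nonzero wrench. No redesign as an open chain with six inputs can remove this limitation.

Consider an open chain, meaning a tree of hinges and sliders, whose joints are not loaded by gravity. Its allocation equation is $B(s)u=(w,0)$, where $w$ is the total rotor wrench. Call the vehicle *wrench-omnidirectional* if Definitions 1 and 2 hold for this equation, with $w\in S^5$ in place of $n\in S^2$.

**Theorem 3.** *A wrench-omnidirectional springless open chain with unidirectional rotors has at least seven inputs, whatever the number of its passive or servo-driven joints.*

*Proof.* The proof of Lemma 1 applies unchanged, since $S^5$ is simply connected. So $N\ge6$. Suppose $N=6$. There is then a continuous, locally unique solution $(s(w),u(w))$ on $S^5$ with positive thrusts.

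We first note that no continuous map $\zeta:\mathbb R^k\to\mathbb R^6\setminus\{0\}$ can satisfy

$$
\zeta(s(w))\cdot w\ge0\quad\text{for all }w\in S^5.\tag{13}
$$

Otherwise the segment from $w$ to $\zeta(s(w))$ would avoid the origin. The inclusion of $S^5$ in $\mathbb R^6\setminus\{0\}$ would be homotopic to a map that factors through $\mathbb R^k$, and hence to a constant. This is impossible.

Call *trunk* the joints that separate the main body from all the rotors. The twist $\zeta(s)$ of a joint in an open chain is defined and nonzero on all of $\mathbb R^k$. For a passive trunk joint, the balance equation is $\zeta(s)\cdot w=0$, an instance of (13). So every trunk joint has a servo. If there were only one rotor, its unit wrench would also satisfy (13). So there are at least two rotors.

Consider the link at the end of the trunk, or the main body if the trunk is empty. If this body carries a rotor, select that rotor. Otherwise select all the rotors and servos of one outgoing branch that contains a rotor, including any servo on the joint that attaches the branch. In either case, some rotor $i$ is selected and some rotor $j$ is not.

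Choose $w\in S^5$ at which $f_i/f_j$ is largest. Keep the shape fixed and multiply the selected inputs by $1+\epsilon$, with $\epsilon>0$ small. All joints outside the trunk remain balanced, and the trunk is rebalanced by its servos. Then scale all inputs so that the total wrench has unit norm. This gives a nearby solution, which belongs to the family by local uniqueness. Its ratio $f_i/f_j$ exceeds the maximum, which is a contradiction. ∎

## 4. Pose Controller

This section shows that the trims of Theorem 2 can be connected and stabilized in the dynamic model (5). The design follows the two-stage structure of [1]. A rigid body law prescribes a wrench, and an inner loop gives the actuator error stable second order dynamics. Nondimensional units are used.

### 4.1. Controller structure

Let $\Psi$ be the inverse of $\Phi$ on a compact neighborhood $\mathcal K\subset\mathcal O$ of $\{(Wn,0):n\in S^2\}$, chosen so that $|\delta_i|<\pi/2$ throughout. It can be evaluated by iterating (8).

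Fix a target pose $(x_d,R_d)$, and let $P$ be symmetric positive definite with distinct eigenvalues. The function

$$
\psi(R)=\tfrac12\operatorname{tr}\big(P(I-R_d^TR)\big)
$$

is nonnegative and has four critical points. All are nondegenerate, and $R_d$ is the only local minimum [15, 16]. Define $e_R$ by $\dot\psi=e_R\cdot\omega$, and let $\sigma(y)=y/\sqrt{1+\|y\|^2}$. For a gain parameter $\nu>0$, set

$$
\begin{gathered}
F_d=R^T\big(We_U-\nu^2\sigma(x-x_d)-\nu^2\dot x\big),\qquad M_d=-\nu^2(e_R+\omega),\\
q_d=\Psi(F_d,M_d),\qquad q_e=q-q_d.
\end{gathered}\tag{14}
$$

The controller keeps $(T,\dot T)$ as its state and chooses $(\ddot T,\tau)$ so that

$$
\ddot q_e+2\dot q_e+q_e=0.\tag{15}
$$

The rotor commands are $f_i^\pm=\tfrac12\big(T_i\pm\tau_i/\sqrt{d^2+\kappa^2}\big)$.

The term $\omega\times h$ in (5) is deliberately left uncancelled. Cancelling it would make $q_d$ depend on $\dot\delta$ through a coefficient that vanishes at hover, which is the kind of singularity met in [1]. The term does no work, so it can be retained in the analysis.

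### 4.2. Stability

Let $\mathcal D_\nu$ be the set of closed-loop states for which

$$
\|\dot x\|,\ \ \|\omega\|,\ \ \|q-\Psi(Wn,0)\|,\ \ \|\dot q\|\ <\ \nu .
$$

This open set contains the hover state at every position and every attitude.

**Theorem 4.** *Assume (A1), (A2) and $0<\tan\beta<1/\sqrt5$. There are $\nu_0,C>0$, independent of the target, such that the following holds for $0<\nu\le\nu_0$. Equations (14) and (15) define a smooth feedback along every solution starting in $\mathcal D_\nu$, and these solutions exist for all $t\ge0$. Along them, $|\delta_i|<\pi/2$, and every thrust is positive and within $C\nu$ of its trim value at the current attitude. Hover at $(x_d,R_d)$ is locally exponentially stable and attracts all of $\mathcal D_\nu$ except a set of measure zero.*

*Proof.* There are three steps. We show that the feedback is well defined on a larger region, that solutions stay in this region, and that they converge. Throughout, $C$ denotes constants independent of $\nu$, of $x$ and of the target. Uniformity in $x$ holds because $\sigma$ and its derivatives are bounded.

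*Step 1.* Let $\mathcal R$ be the region where $\|\dot x\|\le2$ and $\|\omega\|,\|q_e\|,\|\dot q\|\le1$. For small $\nu$, the first two bounds ensure $(F_d,M_d)\in\mathcal K$, and $\mathcal D_\nu\subset\mathcal R$.

By (5), the derivatives $\ddot x$, $x^{(3)}$ and $\dot\omega$ are bounded functions of the state on $\mathcal R$. The derivative $\ddot\omega$ is such a function plus $-J^{-1}(\omega\times\sum\tau_ib_i)$. Differentiating (14) therefore gives

$$
\|\dot q_d\|\le C(\|\omega\|+\nu^2),\qquad \ddot q_d=\alpha+\nu^2A\tau,\tag{16}
$$

where $\alpha$ and $A$ are smooth functions of the state with

$$
\|\alpha\|\le C(\|\omega\|+\|\dot\omega\|+\nu^2),\qquad\|A\|\le C.
$$

The three $\delta$-components of (15) form a linear equation for $\tau$ with matrix $J_w^{-1}I+O(\nu^2)$. This matrix is invertible for small $\nu$. The other three components then give $\ddot T$. Thus the feedback is smooth on $\mathcal R$. Since (5) gives $\|\dot\omega\|\le C(\|\omega\|+\|q_e\|+\nu^2)$, it also satisfies

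$$
\|\tau\|\le C\big(\|\omega\|+\|q_e\|+\|\dot q_e\|+\nu^2\big).\tag{17}
$$

*Step 2.* Consider a solution starting in $\mathcal D_\nu$, for as long as it stays in $\mathcal R$. By (14) and (16), $\|q_e(0)\|+\|\dot q_e(0)\|\le C\nu$. Put $(F_e,M_e)=\Phi(q)-\Phi(q_d)$. Equation (15) gives

$$
\|q_e\|+\|\dot q_e\|+\|F_e\|+\|M_e\|\le C\nu e^{-t/2}.\tag{18}
$$

The functions

$$
V_R=\tfrac12\omega^TJ\omega+\nu^2\psi,\qquad V_x=\tfrac m2\|\dot x\|^2+\nu^2\sqrt{1+\|x-x_d\|^2}
$$

satisfy

$$
\dot V_R=-\nu^2\|\omega\|^2+\omega\cdot M_e,\qquad \dot V_x=-\nu^2\|\dot x\|^2+\dot x\cdot RF_e.\tag{19}
$$

We have $V_R(0)\le C\nu^2$ and $\dot V_R\le C\nu e^{-t/2}\sqrt{V_R}$. Hence $V_R\le C\nu^2$ and $\|\omega\|\le C\nu$.

Whenever $\|\dot x\|\ge1$, the bound $\|\sigma\|<1$ gives $m\frac{d}{dt}\|\dot x\|\le\|F_e\|$. Hence $\|\dot x\|\le1+C\nu$. By (16) and (18), also $\|\dot q\|\le C\nu$.

For small $\nu$, the solution therefore never reaches the boundary of $\mathcal R$ and exists for all time. Moreover, $\|\tau\|\le C\nu$ by (17), and $\|q-\Psi(Wn,0)\|\le C\nu$. The claims on the thrusts and hinge angles follow from (11) and the compactness of $S^2$.

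*Step 3.* By (18) and (19), $V_x$ is bounded, so the whole state is bounded. The same equations show that $\omega$ and $\dot x$ are square integrable. Their derivatives are bounded, so both tend to zero.

The limit set is invariant, and on it $\omega$, $\dot x$, $q_e$ and $\dot q_e$ vanish identically. Equations (5) and (14) then give $x=x_d$, $e_R=0$ and $\dot q=0$. Being connected, the limit set is one of four equilibria, which correspond to the critical points of $\psi$.

Near these equilibria, $(x,\dot x,R,\omega,q_e,\dot q_e)$ are coordinates, because $\dot q_d$ depends on $\dot q$ only through $\omega\times h$. The gyroscopic term is of second order there, so the linearization is block triangular. Its diagonal blocks are (15) and

$$
m\ddot\xi+\nu^2\dot\xi+\nu^2\xi=0,\qquad J\ddot\eta+\nu^2\dot\eta+\nu^2H\eta=0,
$$

where $\xi$ and $\eta$ are the position and attitude perturbations and $H$ is the Hessian of $\psi$.

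The first two of these three blocks are Hurwitz. The attitude block has no eigenvalue on the imaginary axis, since its damping is positive definite and $H$ is nonsingular. At $R_d$ it is Hurwitz, because $H>0$. At the other critical points, the symmetric matrix $\lambda^2J+\nu^2\lambda I+\nu^2H$ has a negative eigenvalue for $\lambda=0$ and is positive definite for large $\lambda$. It is therefore singular for some $\lambda>0$.

The three undesired equilibria are thus hyperbolic and unstable. Their stable manifolds have measure zero, which completes the proof. ∎

**Remark 3.** Theorem 4 places no restriction on the initial position or attitude, but it requires small initial velocities and a shape near trim. A fast tumble could demand hinge torques that positive thrusts cannot supply.

## 5. Numerical Example

Raj et al. [1] quote a ratio of about 10:1 between the thrust moment and the drag torque of a rotor. With $d/\kappa=10$, condition (A2) gives $c=0.1$, or $\beta\approx5.7$ deg.

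Equation (8) has closed-form solutions at the attitudes in Table 1. For $n=\pm(1,1,1)/\sqrt3$, all $Y_i$ equal $W/\big(\sqrt3(\sqrt{99}\pm2)\big)$. For $n=\pm e_3$, one finds $Y_1=\gamma Y_3$ and $Y_2=\gamma^2Y_3$, where

$$
\gamma=\frac{1+\sqrt{199}}{99},\qquad Y_3=\frac{W}{\sqrt{100-\gamma^4}\pm(1+\gamma^2)}.
$$

**Table 1.** Trims for $\tan\beta=0.1$.

| $n$ | $(T_1,T_2,T_3)/W$ | $(\delta_1,\delta_2,\delta_3)$ in deg | Total thrust$/W$ |
|---|---|---|---|
| $(1,1,1)/\sqrt3$ | (0.486, 0.486, 0.486) | (84.3, 84.3, 84.3) | 1.46 |
| $-(1,1,1)/\sqrt3$ | (0.730, 0.730, 0.730) | (−84.3, −84.3, −84.3) | 2.19 |
| $e_3$ | (0.139, 0.021, 0.912) | (−49.1, −49.1, 89.9) | 1.07 |
| $-e_3$ | (0.171, 0.026, 1.120) | (−49.1, −49.1, −89.9) | 1.32 |

The second row and (11) place the worst-case total thrust between $2.18W$ and $2.25W$. By Proposition 1, this is at least 25 percent below that of any rigid omnidirectional vehicle with seven rotors.

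The last two rows show the cost of a small cant. The least loaded rotors carry only about one percent of the weight, which leaves little torque for turning their wing. A larger cant improves the guaranteed minimum thrust in (11) and raises the bound on total thrust.

## 6. Conclusion and Future work

For springless vehicles with unidirectional rotors, singularity-free omnidirectional hovering requires either seven inputs, or six inputs and three joints. Three freely swiveling wings with canted thrust attain the second count without any servo. For small cant, they also need less worst-case thrust than any rigid omnidirectional vehicle with seven rotors. Under (A1) and (A2), a smooth feedback steers this vehicle to any pose with positive thrusts, from almost every state sufficiently near hover.

The lower bounds concern regular quasi-static flight, and they do not exclude dynamic maneuvers or oscillatory control. The hexarotor does not eliminate internal forces, and it has been neither simulated with rotor aerodynamics nor built. It remains open whether a springless vehicle with six inputs and three joints can be omnidirectional with a worst-case total thrust below $\sqrt3\,W$, and how fast such a vehicle can rotate.

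## References

[1] N. Raj, R. N. Banavar, Abhishek, M. Kothari, Attitude control of a novel tailsitter: swiveling biplane-quadrotor, arXiv:1907.08587 (2019).

[2] B. Crowther, A. Lanzon, M. Maya-Gonzalez, D. Langkamp, Kinematic analysis and control design for a nonplanar multirotor vehicle, Journal of Guidance, Control, and Dynamics (2011), doi:10.2514/1.51186.

[3] D. Brescianini, R. D'Andrea, Design, modeling and control of an omni-directional aerial vehicle, IEEE International Conference on Robotics and Automation (2016) 3261–3266.

[4] M. Tognon, A. Franchi, Omnidirectional aerial vehicles with unidirectional thrusters: theory, optimal design, and control, IEEE Robotics and Automation Letters 3 (2018).

[5] M. Hamandi, K. Sawant, M. Tognon, A. Franchi, Omni-Plus-Seven (O7+): an omnidirectional aerial prototype with a minimal number of uni-directional thrusters, International Conference on Unmanned Aircraft Systems (2020).

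[6] K. Bodie, Z. Taylor, M. Kamel, R. Siegwart, Towards efficient full pose omnidirectionality with overactuated MAVs, arXiv:1810.06258 (2018).

[7] M. Allenspach, K. Bodie, M. Brunner, L. Rinsoz, Z. Taylor, M. Kamel, R. Siegwart, J. Nieto, Design and optimal control of a tiltrotor micro aerial vehicle for efficient omnidirectional flight, arXiv:2003.09512 (2020).

[8] M. Hamandi et al., Static hovering realization for multirotor aerial vehicles with tiltable propellers, arXiv:2207.10929 (2022).

[9] P. Yu et al., An over-actuated multi-rotor aerial vehicle with unconstrained attitude angles and high thrust efficiencies, IEEE Robotics and Automation Letters (2021), doi:10.1109/LRA.2021.3095035.

[10] A class of dual-frame passively-tilting fully-actuated hexacopter, arXiv:2511.15225 (2025).

[11] A. Ali, C. Gabellieri, A. Franchi, A control theoretic study on omnidirectional MAVs with minimum number of actuators and no internal forces at any orientation, arXiv:2410.12434 (2024).

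[12] A. Ali, Q. Sablé, C. Gabellieri, A. Franchi, The PenduMAV: a six-input omnidirectional MAV without internal forces – design, dynamics, and SE(3) control, arXiv:2510.15071 (2025).

[13] A. Hatcher, Algebraic Topology, Cambridge University Press, 2002.

[14] O. Forster, Lectures on Riemann Surfaces, Springer, 1981.

[15] D. E. Koditschek, The application of total energy as a Lyapunov function for mechanical control systems, Contemporary Mathematics 97 (1989) 131–157.

[16] F. Bullo, A. D. Lewis, Geometric Control of Mechanical Systems, Springer, 2004.
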